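# A Sharp Threshold for Community Detection in Sparse Partial Correlation Network Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many observations are needed to detect communities in a partial correlation network whose graph is unobserved and has bounded average degree. The data are $T$ independent $n$-dimensional Gaussian vectors. Their concentration matrix is an affine function of the normalised Laplacian of a degree-corrected stochastic block model with finitely many weights. For two symmetric assortative communities and $T/\log n\to c$, we identify a critical constant $c_*$. If $c<c_*$, no method beats random guessing. If $c>c_*$, a polynomial-time algorithm that knows the model parameters does. The constant is the critical point of a dependent percolation on a Galton–Watson tree, and it is finite exactly when the graph is above the Kesten–Stigum threshold. The lower bound shows that edges too weak to be located do not help, even in aggregate. For any fixed number of communities, the same argument identifies the edges that can be learned and, for all but countably many $c$, the limiting optimal Kullback–Leibler risk of covariance estimation.

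**Keywords:** Partial Correlation Networks, Sparse Random Graphs, Community Detection, Percolation, Covariance Estimation

**JEL:** C13, C38, C55

## 1 Introduction

The networks studied in economics, finance and genomics are often not observed. What is observed is a panel of variables whose dependence reflects the network, and the panel is frequently short relative to its width. It is therefore important to know how long a panel must be before it says anything about the communities of the network.

Brownlees, Guðmundsson, and Lugosi (2016) give this problem a precise form. They draw a graph on $n$ vertices from a degree-corrected stochastic block model, build a concentration matrix from its normalised Laplacian, and observe $T$ Gaussian vectors. Their Blockbuster algorithm is consistent when $T/n\to\infty$ and the degrees grow faster than $\log n$. Their theory does not cover short panels or sparse graphs, and they leave open the analysis of their covariance estimator.

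In this work we treat the sparse regime, where the average degree is bounded. A positive fraction of the vertices is then isolated, so the goal is to classify the vertices better than by chance. When the graph is observed and there are two symmetric communities, this is possible exactly above the Kesten–Stigum threshold. We establish the corresponding result for an unobserved graph. For two symmetric assortative communities and finitely many degree weights, the critical sample size is $c_*\log n$. Above it, detection is possible in polynomial time when the model parameters are known.

The constant has a simple description. Say that an edge is *visible* if the correlation $r$ between its endpoints satisfies $(1-r^2)^{-T/2}>n$. Let $\lambda$ be the correlation between the labels of adjacent vertices. The transition occurs when the visible edges, each kept independently with probability $\lambda^2$, begin to percolate on the local limit of the graph.

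Each direction presents a difficulty. For the lower bound, it is not enough to show that invisible edges cannot be located. The sample holds order $n\log n$ bits of information about them, whereas the labels amount to only $n$ bits. Procedures such as Blockbuster work precisely by pooling correlations that are individually insignificant. We compute the information about the invisible edges up to an error $o(n)$, and deduce that only $o(n)$ of it concerns the labels. For the upper bound, the visible edges do not form a block model, since the visibility of an edge depends on parts of the graph that cannot be seen. We give an algorithm that handles this dependence.

Two extensions hold for any fixed number of communities. A correlation screening rule with no tuning parameter finds almost all visible edges, and no list of $O(n)$ pairs contains a positive fraction of the edges strictly below the visibility level. We also obtain the limit of the optimal risk of covariance estimation, averaged over the graph, for all but countably many values of $\lim T/\log n$.

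The paper draws on three literatures. The first is community detection in observed sparse graphs. The threshold was predicted by Decelle, Krzakala, Moore, and Zdeborová (2011) and proved by Mossel, Neeman, and Sly (2015, 2018) and Massoulié (2014). Gulikers, Lelarge, and Massoulié (2017, 2018) allow for degree correction, and Dong and McKenzie (2026) and Hopkins *et al.* (2026) give recent algorithms. The second is community detection from signals on the vertices. Wai *et al.* (2020), Schaub, Segarra, and Tsitsiklis (2020) and Roddenberry *et al.* (2020) give guarantees for spectral methods. Berthet, Rigollet, and Srivastava (2019) and Ye (2021) study exact recovery in Ising models with mean-field interactions and logarithmic degrees, respectively. None of these gives a detection threshold for a hidden graph of bounded average degree.

The third literature is on learning the edges. Sample sizes logarithmic in $n$ are familiar there; see Anandkumar, Tan, and Willsky (2011) for locally tree-like Gaussian models. Our visibility condition is the one that governs the matching of independent Gaussian pairs (Dai, Cullina, and Kiyavash, 2019). Hou and Liu (2026) obtain related thresholds for graphs hidden among independent edge weights. We credit other techniques where we use them.

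Section 2 contains the model, the algorithms and the main result. Section 3 treats edge recovery and covariance estimation, and Section 4 concludes. Proofs are in Appendix A, and the standard results they use are in Appendix B.

## 2 Methodology

### 2.1 A Sparse Partial Correlation Network Model with Communities

For a graph $\mathcal G$ on $\{1,\dots,n\}$, let $\mathbf A$ be the adjacency matrix, $d_i$ the degree of $i$ and $\mathbf D=\operatorname{diag}(\max\{d_i,1\})$. We identify a graph with its edge set. Following Brownlees *et al.* (2016), we set

$$\mathbf K=\frac1{\sigma^2}\mathbf I_n+\frac{\phi}{\sigma^2}\big(\mathbf I_n-\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}\big),\qquad \sigma^2,\phi>0. \tag{1}$$

**Definition 1.** *Let the marks $s_i=(z_i,\theta_i)$ be i.i.d. on a finite subset of $\{1,\dots,k\}\times(0,\infty)$, and let $\mathbf B$ be a symmetric $k\times k$ matrix with positive entries. Given the marks, each pair $i\ne j$ is an edge of $\mathcal G$ independently with probability $p_{ij}=\theta_i\theta_j[\mathbf B]_{z_iz_j}/n$. Given the marks and $\mathcal G$, the observations $\mathbf Y=(\boldsymbol Y_1,\dots,\boldsymbol Y_T)$ are i.i.d. $N(0,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma=\mathbf K^{-1}$.*

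We write $d=\mathbb E\,\theta_1\theta_2[\mathbf B]_{z_1z_2}$ for the limiting average degree.

**Definition 2.** *The model is symmetric if the labels $z_i$ are uniform on two values, written $\pm1$, the weights $\theta_i$ are independent of the labels and have mean one, and $[\mathbf B]_{zz'}=d(1+\lambda zz')$ with $0<\lambda<1$.*

Throughout, all model parameters are fixed, $n\to\infty$ and $T/\log n\to c\in(0,\infty)$. An event holds with high probability if its probability tends to one.

### 2.2 Visible Edges and the Critical Constant

Let $\alpha=\phi/(1+\phi)$. On a locally finite tree, consider the simple random walk that is killed with probability $1-\alpha$ before each step. For adjacent $i$ and $j$, let $h_{ij}$ be the probability that the walk started at $i$ visits $j$. Conditioning on the first step gives

$$h_{ij}=\frac{\alpha}{d_i-\alpha\sum_{u\sim i,\,u\ne j}h_{ui}},\qquad\text{so that}\qquad \frac{\alpha}{d_i}\le h_{ij}\le\min\Big\{\alpha,\frac{1+\phi}{d_i}\Big\}. \tag{2}$$

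The *strength* of the edge $e=\{i,j\}$ is

$$r_e=\sqrt{h_{ij}h_{ji}}\in(0,\alpha].$$

In a finite graph we compute these quantities on the universal cover, that is, the tree of non-backtracking walks. For all but $o_P(n)$ edges of $\mathcal G$, the strength equals the correlation between the endpoints up to $o(1)$; see (7) below. Let $\mathcal G_r=\{e\in\mathcal G:r_e>r\}$. By (2), both endpoints of an edge of $\mathcal G_r$ have degree less than $(1+\phi)/r^2$.

Let $\psi(r)=-\frac12\log(1-r^2)$ be the mutual information of a Gaussian pair with correlation $r$. The visibility level $r_c$ solves $c\,\psi(r_c)=1$, so

$$r_c=\sqrt{1-\exp(-2/c)}.$$

The local limit of $\mathcal G$ is a marked Galton–Watson tree $\mathcal T$. Its root $o$ has a mark distributed as $s_1$. A vertex with mark $(z,\theta)$ has an independent Poisson number of children of each mark $(z',\theta')$, with mean $\theta\theta'[\mathbf B]_{zz'}\mathbb P(s_1=(z',\theta'))$. The law of the strength of a typical edge is

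$$\nu(\cdot)=\frac1d\,\mathbb E\sum_{j\sim o}\mathbb 1\{r_{oj}\in\cdot\}.$$

**Definition 3.** *Let $\mathcal T(r,p)$ be the forest obtained from $\mathcal T$ by deleting the edges of strength at most $r$ and keeping each other edge independently with probability $p$. It percolates if $o$ lies in an infinite component with positive probability. In the symmetric model, define*

$$r_*=\sup\{r>0:\mathcal T(r,\lambda^2)\text{ percolates}\},\qquad c_*=\frac1{\psi(r_*)}\in(0,\infty],$$

*where the supremum of the empty set is zero.*

### 2.3 The Algorithms

The first algorithm estimates the visible edges. Its pruning step is the data-processing rule of Margolin *et al.* (2006).

---

**Algorithm 1** Estimation of the Visible Edges

INPUT: Sample $\mathbf Y$.

PROCEDURE:

1. Compute $\mathbf S=T^{-1}\sum_t\boldsymbol Y_t\boldsymbol Y_t'$ and $\hat r_{ij}=[\mathbf S]_{ij}/\sqrt{[\mathbf S]_{ii}[\mathbf S]_{jj}}$.
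2. Select the pairs with $\hat r_{ij}>t_n=\sqrt{1-n^{-2/T}}+T^{-1/4}$.
3. Discard $\{i,j\}$ if $\min\{\hat r_{iu},\hat r_{uj}\}>\hat r_{ij}$ for some third vertex $u$.

OUTPUT: The graph $\widehat{\mathcal G}$ of remaining pairs.

---

The second algorithm starts from the observation that, above the threshold, the labels of an arbitrarily small fraction of the vertices would allow one to predict the others locally (compare Kanade, Mossel, and Schramm, 2016). These seed labels are unknown, but the predictions they could generate span a space of small dimension. The algorithm searches this space and uses held-out edges to validate what it finds.

---

**Algorithm 2** Community Detection from the Visible Edges

INPUT: Sample $\mathbf Y$, parameters $\lambda,\phi$, constants $r,\delta,\kappa,\varepsilon,\ell,b$.

PROCEDURE:

1. Run Algorithm 1 and keep the edges with $\hat r_{ij}>r$. Then delete all edges at vertices of degree above $\bar d=(1+\phi)/r^2$. Call the result $\widehat{\mathcal H}$.
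2. Independently, hold out each edge of $\widehat{\mathcal H}$ with probability $\delta$ and declare each vertex a seed with probability $\varepsilon$. Let $\mathbf A_1$ be the adjacency matrix of the held-out edges and $\mathcal H_0$ the graph of the others.
3. Construct an $n\times n$ matrix $\boldsymbol\Gamma$. If the $\ell$-neighbourhood of $v$ in $\mathcal H_0$ is a tree, row $v$ is the vector $\gamma\ge0$, supported on the seeds of that tree, that minimises
$$\sum_{u,w}\gamma_u\gamma_w\lambda^{\operatorname{dist}(u,w)}-2\sum_u\gamma_u\lambda^{\operatorname{dist}(u,v)},$$
with distances measured in the tree. Otherwise row $v$ is zero.
4. Let $\widehat{\boldsymbol\Xi}$ minimise $\|\boldsymbol\Xi\|_F$ subject to
$$\boldsymbol\Xi\succeq0,\qquad\operatorname{range}\boldsymbol\Xi\subset\operatorname{range}\boldsymbol\Gamma,\qquad\sum_v[\boldsymbol\Xi]_{vv}^2\le4n,\qquad\operatorname{tr}(\mathbf A_1\boldsymbol\Xi)\ge\kappa n.$$
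Set $\widehat{\boldsymbol\Xi}=0$ if there is no feasible point.
5. Draw $g\sim N(0,\widehat{\boldsymbol\Xi})$ and independent $U_i$ uniform on $[-b,b]$.

OUTPUT: The labels $\hat z_i=\operatorname{sign}([\boldsymbol\Gamma'g]_i+U_i)$.

---

The use of a minimum-norm feasible point follows Hopkins and Steurer (2017). Step 4 is a convex programme, and our analysis is unaffected by a positive semidefinite approximation with Frobenius error $O(1)$. The algorithm therefore runs in polynomial time.

### 2.4 Theory

Our main result locates the detection threshold.

**Theorem 1 (Detection Threshold).** *Consider the symmetric model of* Definition 2 *with $T/\log n\to c\in(0,\infty)$, and let $c_*$ be as in* Definition 3.

*(i) If $c<c_*$, then every estimator $\hat z\in\{\pm1\}^n$ based on $\mathbf Y$ satisfies $n^{-1}\mathbb E|\hat z'z|\to0$.*

*(ii) If $c>c_*$, then there are constants $r,\delta,\kappa,\varepsilon,\ell,b$, depending only on $c$ and the model parameters, for which* Algorithm 2 *satisfies $\liminf_n n^{-1}\mathbb E|\hat z'z|>0$.*

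The next result relates $c_*$ to the Kesten–Stigum condition for the observed graph.

**Proposition 1.** *In the symmetric model, $c_*<\infty$ if and only if $\lambda^2d\,\mathbb E\theta_1^2>1$. If all weights equal one and $\lambda,\phi$ are fixed, then $c_*\to\infty$ as $d\downarrow\lambda^{-2}$, and $c_*$ is of order $d^2$ as $d\to\infty$.*

To prove part (i), we give the statistician side information $W$ that contains the visible edges and an accurate local description of the invisible ones, but not the way their ends are paired. Lemmas 1 and 2 describe this construction. Theorem 2 shows that the sample then adds only $o(n)$ information about the labels, and Lemma 3 shows that $W$ itself is not enough. Part (ii) follows from Lemmas 4 to 6.

It is convenient to work with a *multigraph model*. Let $w_{ij}=p_{ij}/(1-p_{ij})$, with $p_{ii}$ defined by the same formula as $p_{ij}$. Given the marks, draw $m$ from the Poisson law with mean $\frac12\sum_{i,j}w_{ij}$. Then draw a list of $m$ independent arcs, each with tail $i$ and head $j$ with probability proportional to $w_{ij}$. A given list has probability

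$$\frac1{m!}\exp\Big(-\frac12\sum_{i,j}w_{ij}\Big)\prod_{e=1}^m\frac{w_e}2. \tag{3}$$

The sample is generated from (1), ignoring orientations, counting multiplicities and counting loops twice. Given the marks, the multigraph is simple with probability bounded away from zero, and conditionally on this it has the law in Definition 1. Hence the model of Definition 1, with its edges ordered and oriented at random, has a bounded density with respect to the multigraph model. High-probability statements, and $o(\cdot)$ bounds on the means of non-negative variables, transfer from the multigraph model to it.

We describe an arc by a rounded version of (2). Given an integer $R\ge1$, let $N=\lceil R(1+\phi)^R\alpha^{-R}\rceil$. Start from $\tilde h^0=0$, and obtain $\tilde h^{t+1}$ by applying the recursion (2) to $\tilde h^t$ and rounding up to a multiple of $\alpha/N$. In a multigraph the sum in (2) runs over all other arc ends at $i$. The *type* of an arc $e=(i,j)$ is the sequence $(\tilde h^t_{ij},\tilde h^t_{ji})_{t\le R}$. Its *class* consists of its type and the marks of its tail and head. We write $\tilde h=\tilde h^R$ and $\tilde r_e=(\tilde h_{ij}\tilde h_{ji})^{1/2}$.

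For a set $M$ of arc indices we define two levels of side information.

- $W$ consists of $M$, the type and tail of every arc, the head of every arc outside $M$, and, for each type, the multiset of heads of the arcs of $M$ of that type.
- $W^+$ consists of $W$, all marks, the class of every arc, and, for each class, the multiset of heads of the arcs of $M$ in that class.

This conditioning is in the spirit of the coloured configuration model of Bordenave and Caputo (2015). The rounding keeps the number of types small when $R$ grows.

**Lemma 1.** *(a) There are at most $\exp(CR^2)$ types, where $C$ depends only on $\phi$. Moreover $|\tilde h_{ij}-h_{ij}|\le2\alpha^R$ and $|\tilde r_e-r_e|\le2\alpha^{R/2}$.*

*(b) Permuting the heads of arcs of a common type changes no degree and no type.*

*(c) In the multigraph model, let $M$ be determined by the types and, possibly, by independent coins attached to the arc indices. Given $W^+$ and the coins, the heads of the arcs of $M$ are arranged by independent uniform permutations within classes.*

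Unless stated otherwise, we take $R=\lceil(\log\log n)^2\rceil$. There are then $n^{o(1)}$ classes, and $T\alpha^R\to0$.

As $W$ determines the degrees, we may replace $\mathbf Y$ by the sample $\mathbf X$ with $\boldsymbol X_t=\sigma^{-1}\sqrt{1+\phi}\,\mathbf D^{-1/2}\boldsymbol Y_t$. Its concentration matrix is $\mathbf J=\mathbf D-\alpha\mathbf A$. Let $\mathbf u_i$ be the $i$-th coordinate vector. For an arc $e=(i,j)$ and a set of arcs $M$, define

$$\boldsymbol\Delta_e=\alpha\big(\mathbf u_i\mathbf u_j'+\mathbf u_j\mathbf u_i'-\tilde h_{ji}\mathbf u_i\mathbf u_i'-\tilde h_{ij}\mathbf u_j\mathbf u_j'\big),\qquad\mathbf Q_M=\mathbf J+\sum_{e\in M}\boldsymbol\Delta_e.$$

Adding $\boldsymbol\Delta_e$ cuts the edge and adjusts the diagonal so as to nearly preserve the variances. The matrix $\mathbf Q_M$ is a function of $W$. Write $\mathcal P_{\mathcal G}=N(0,\mathbf J^{-1})$ and $\mathcal Q_M=N(0,\mathbf Q_M^{-1})$. Call a vertex *regular* if its $3R$-neighbourhood is a tree, and an arc regular if its tail is. Let $m_0$ be the number of irregular arcs, so that $\mathbb Em_0\le n^{o(1)}$ by Lemma B.1.

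**Lemma 2.** *For every multigraph and every $M$, we have $(1-\alpha)\mathbf D\preceq\mathbf Q_M\preceq(1+\alpha)\mathbf D$ and*

$$\mathrm{KL}(\mathcal P_{\mathcal G}\,\|\,\mathcal Q_M)=\sum_{e\in M}\psi(\tilde r_e)+O(m\alpha^R+m_0), \tag{4}$$

*where the implied constant depends only on $\phi$.*

The following theorem is the main step of the lower bound. Up to $o(n)$ in relative entropy, the sample is distributed as if the invisible edges had been cut.

**Theorem 2 (Saturation).** *Consider the multigraph version of* Definition 1. *Fix $0<r<r_c$ and let $M=\{e:\tilde r_e\le r\}$. Let $F$ be any graph of maximum degree at most $\log n$ computed from $(\mathbf X,W^+)$, and let $|M\cap F|$ count the arcs of $M$ whose endpoints are adjacent in $F$. Then*

$$\mathbb E\,\mathrm{KL}\big(\mathbb P_{\mathbf X|W^+}\,\|\,\mathcal Q_M^{\otimes T}\big)+\mathbb E|M\cap F|=o(n).$$

*In particular, the conditional mutual information satisfies $I(z;\mathbf Y\mid W,\theta)=o(n)$.*

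The mechanism is that of the wiretap channel of Wyner (1975). The random pairing of the invisible edges uses up all the information the sample can carry, and none is left for the labels.

**Lemma 3.** *Consider the symmetric multigraph model. Fix $r>0$ with $\nu(\{r\})=0$ and let $M=\{e:\tilde r_e\le r\}$. For a vertex $u$ and a fixed $\ell\ge1$, let $\mathcal B$ be the set of vertices at distance less than $\ell$ from $u$ in $\mathcal G\setminus M$. Then*

$$\limsup_n I(z_u;W,\theta,z_{\mathcal B^c})\le\pi_\ell\log2,$$

*where $\pi_\ell$ is the probability that the component of $o$ in $\mathcal T(r,\lambda^2)$ reaches depth $\ell$.*

We now turn to the algorithms, and return to simple graphs.

**Lemma 4.** *In the model of* Definition 1, *$\mathbb E|\widehat{\mathcal G}\setminus\mathcal G|=o(n)$. Outside a set of expected size $o(n)$, every vertex $i$ has the following properties. Its neighbours in $\widehat{\mathcal G}$ are exactly its neighbours $j$ in $\mathcal G$ with $\hat r_{ij}>t_n$, and $\hat r_{ij}=r_{ij}+o(1)$ uniformly over its neighbours in $\mathcal G$.*

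In the next two lemmas the model is symmetric, $r_c<r<r_*$ and $\nu(\{r\})=0$. The first shows that the true seed labels give a feasible point in Step 4.

**Lemma 5.** *There are $\delta\in(0,1)$ and $\kappa>0$ with the following property. For every $\varepsilon\in(0,1)$ there is an $\ell$ such that, with high probability, $x=\boldsymbol\Gamma z$ satisfies $\sum_vx_v^4<4n$ and $x'\mathbf A_1x>\kappa n$.*

The second shows that the search cannot overfit the held-out edges.

**Lemma 6.** *For every $\eta>0$ there is an $\varepsilon\in(0,1)$ with the following property. For all $\delta$ and $\ell$ there is a constant $C$ such that, with high probability, some symmetric matrix $\bar{\mathbf A}$ with $\|\bar{\mathbf A}\|_F\le C$ satisfies*

$$|y'(\mathbf A_1-\bar{\mathbf A})y|\le\eta\sqrt n\,\|y\|_4^2\qquad\text{for all }y\in\operatorname{range}\boldsymbol\Gamma. \tag{5}$$

### 2.5 Discussion

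An attraction of Blockbuster is that it bypasses estimation of the network. Theorem 1 shows that, in the sparse symmetric model, bypassing it cannot lower the detection threshold. Estimating the edges first and clustering afterwards reaches the limit.

The edges that matter are those between vertices of low degree. By (2), edges at high-degree vertices are weak, so they are the last to become visible. This explains why $c_*$ is not monotone in $d$ in Proposition 1. Additional edges make the graph more informative about the labels, but make the sample less informative about each edge.

By discarding observations, part (i) of Theorem 1 extends to every sequence with $\limsup T/\log n<c_*$, including fixed $T$. Likewise, part (ii) extends to every sequence with $\liminf T/\log n>c_*$. We make no claim at $c=c_*$. The constants in Algorithm 2 come from the proof and have not been tuned for practical use.

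## 3 Extensions

This section applies to the general model of Definition 1, with any fixed number of communities. Expectations include the randomness of the graph.

### 3.1 Recovery of the Edges

The level $r_c$ separates the edges that can be found from those that cannot.

**Theorem 3.** *Consider the model of* Definition 1 *with $T/\log n\to c\in(0,\infty)$.*

*(i) For every $r>r_c$,* Algorithm 1 *satisfies $\mathbb E|\widehat{\mathcal G}\setminus\mathcal G|+\mathbb E|\mathcal G_r\setminus\widehat{\mathcal G}|=o(n)$.*

*(ii) For every $r<r_c$, every set $F$ of $O(n)$ pairs computed from the sample and the marks satisfies $\mathbb E|F\cap(\mathcal G\setminus\mathcal G_r)|=o(n)$.*

### 3.2 Community Structure and Covariance Estimation

Brownlees *et al.* (2016) estimate $\boldsymbol\Sigma$ by the sample covariance matrices of the estimated communities. That estimator is singular here, because the largest community has more than $T$ members. We instead apply the tree formula of Chow and Liu (1968) to the estimated visible edges.

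---

**Algorithm 3** Covariance Estimation from the Visible Edges

INPUT: Sample $\mathbf Y$, a constant $\omega>\max\{\sigma^2,(1+2\phi)/\sigma^2\}$.

PROCEDURE:

1. Run Algorithm 1. For $e\in\widehat{\mathcal G}$, let $\mathbf S_e$ be the corresponding $2\times2$ block of $\mathbf S$.
2. Form $\operatorname{diag}(\mathbf S)^{-1}+\sum_{e\in\widehat{\mathcal G}}\big(\mathbf S_e^{-1}-\operatorname{diag}(\mathbf S_e)^{-1}\big)$, padding each summand with zeros.
3. Set to zero each row of Euclidean norm above $\omega$, together with the corresponding column. Then clip the eigenvalues to $[1/\omega,\omega]$ to obtain $\widehat{\mathbf K}$.

OUTPUT: $\widehat{\boldsymbol\Sigma}=\widehat{\mathbf K}^{-1}$.

---

**Theorem 4.** *Consider the model of* Definition 1 *with $T/\log n\to c\in(0,\infty)$. Assume that $\nu(\{r_c\})=0$, which excludes at most countably many $c$. Then*

$$\lim_{n\to\infty}\ \inf_{\widehat{\boldsymbol\Sigma}}\ \frac1n\,\mathbb E\,\mathrm{KL}\big(N(0,\boldsymbol\Sigma)\,\|\,N(0,\widehat{\boldsymbol\Sigma})\big)=\frac d2\int_{(0,r_c]}\psi\,\mathrm d\nu.$$

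Algorithm 3 *attains the limit. The limit is the same if the estimators are given the marks.*

Each invisible edge thus costs the mutual information of its endpoints, and visible edges cost nothing to first order. Knowing the true communities does not reduce the limiting risk.

## 4 Conclusion

We have located the sample size at which two symmetric communities become detectable in a sparse partial correlation network. It is $c_*\log n$, where $c_*$ is a percolation threshold for the edges that can be individually identified, and a polynomial-time algorithm succeeds above it. The same analysis gives the limits of edge recovery and covariance estimation for any fixed number of communities. The detection threshold for more than two communities, the optimal accuracy above $c_*$ and the effect of common factors remain open.

## A Proofs

*Proof of Lemma 1.* (a) There are at most $N^{2R}$ types, and $\log N=O(R)$. By induction, the $t$-th unrounded iterate of (2) is the probability of visiting $j$ before reaching distance $t$ from $i$ on the side of $i$. It is therefore within $\alpha^t$ of $h_{ij}$.

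On $[0,\alpha]^{d_i-1}$, the partial derivatives of the right side of (2) sum to at most

$$\frac{d_i-1}{(1+(1-\alpha)(d_i-1))^2}\le1+\phi.$$

The rounding errors thus accumulate to at most $R(1+\phi)^R/N\le\alpha^R$. This gives the bound for $\tilde h$. The bound for $\tilde r$ follows from $|\tilde r_e^2-r_e^2|\le4\alpha^R$.

(b) Let each arc keep its old type after the permutation. Every vertex sees the same multiset of incoming and outgoing sequences as before. Hence the degrees are unchanged and the rounded recursion still holds. Its solution is unique.

(c) By (b), the lists with a given value of $W^+$ form one orbit under permutations of the heads of $M$ within classes. By (3), they are equally likely. □

*Proof of Lemma 2.* We have $\mathbf Q_M=\mathbf D-\alpha\mathbf A_M$, where $\mathbf A_M$ is symmetric and non-negative and its $i$-th row sums to at most $d_i$. This gives the matrix inequalities and the walk-sum expansion (Malioutov, Johnson, and Willsky, 2006)

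$$\mathbf Q_M^{-1}=\sum_{t\ge0}\alpha^t(\mathbf D^{-1}\mathbf A_M)^t\mathbf D^{-1}. \tag{6}$$

For a regular arc $e=(i,j)\notin M$, we claim that

$$[\mathbf Q_M^{-1}]_{\{i,j\}\times\{i,j\}}=\mathbf C_e+O(\alpha^R),\qquad\mathbf C_e=\frac1{\alpha(1-\tilde r_e^2)}\begin{pmatrix}\tilde h_{ij}&\tilde r_e^2\\ \tilde r_e^2&\tilde h_{ji}\end{pmatrix}. \tag{7}$$

The terms of (6) with $t>R$ contribute $O(\alpha^R)$ to each entry. The others may be computed on the universal cover, with every lift of $M$ cut. Replacing $\tilde h$ by $h$ changes $\mathbf D^{-1}\mathbf A_M$ by at most $2\alpha^R$ in the maximum row-sum norm, and hence changes (6) by $O(\alpha^R)$.

After this replacement, a cut edge $\{u,v\}$ adds a holding probability $\alpha h_{vu}/d_u$ at $u$. This is exactly the probability that the killed walk on the uncut tree steps to $v$ and returns. The expected numbers of visits to $i$ and $j$ are therefore the same as on the uncut tree. There, by (2), the $(i,i)$ entry of (6) equals

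$$\Big(d_i-\alpha\sum_{u\sim i}h_{ui}\Big)^{-1}=\frac{h_{ij}}{\alpha(1-r_e^2)},$$

and the $(i,j)$ entry is $h_{ij}$ times the $(j,j)$ entry. This proves (7).

Regard $\boldsymbol\Delta_e$ as a $2\times2$ matrix. Direct calculation gives

$$\mathbf C_e^{-1}+\boldsymbol\Delta_e=\operatorname{diag}(\mathbf C_e)^{-1},\qquad\operatorname{tr}(\mathbf C_e\boldsymbol\Delta_e)=0,\qquad\det(\mathbf I_2+\mathbf C_e\boldsymbol\Delta_e)=1-\tilde r_e^2. \tag{8}$$

Now

$$2\,\mathrm{KL}(\mathcal P_{\mathcal G}\|\mathcal Q_M)=\sum_{e\in M}\operatorname{tr}(\mathbf J^{-1}\boldsymbol\Delta_e)-\log\frac{\det\mathbf Q_M}{\det\mathbf J}.$$

Cut the arcs of $M$ one at a time. By (7) and (8), a regular arc contributes $2\psi(\tilde r_e)+O(\alpha^R)$. An irregular arc contributes $O(1)$: the entries of $\mathbf J^{-1}$ are bounded, and successive matrices differ in rank at most two and lie between $(1-\alpha)\mathbf D$ and $(1+\alpha)\mathbf D$. □

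*Proof of Theorem 2.* Let $\mathfrak D$ be the expected divergence in the statement and let $\Psi=\mathbb E\sum_{e\in M}\psi(\tilde r_e)$. As $\mathcal Q_M$ is a function of $W^+$, Lemma 2 gives

$$I(\mathcal G;\mathbf X\mid W^+)+\mathfrak D=T\,\mathbb E\,\mathrm{KL}(\mathcal P_{\mathcal G}\|\mathcal Q_M)=T\Psi+o(n),$$

where $\mathcal G$ stands for the list of arcs. It suffices to prove that

$$I(\mathcal G;\mathbf X\mid W^+)\ge T\Psi+\mathbb E|M\cap F|-o(n). \tag{9}$$

We reveal the heads of the arcs of $M$ one at a time, as in the entropy method for matchings (Radhakrishnan, 1997). We do so in the order of their indices. For $e\in M$, let $\mathcal U_e$ be the multiset of heads of the arcs in its class with index at least $e$. Given $W^+$ and the earlier heads, $\mathcal U_e$ is known and the head $j_e$ of $e$ is uniform on it, by Lemma 1(c).

Choose $\eta>0$ with $c\psi(r)<1-4\eta$, and put $\tau=n^{1-3\eta}$. Call $e$ *large* if $|\mathcal U_e|\ge n^{1-\eta}$. This property is determined by $W^+$, and at most $n^{1-\eta+o(1)}$ arcs of $M$ are not large.

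For an arc $e$ with tail $i$ and any vertex $j$, write $\xi_t=(X_{it},X_{jt})'$ and define

$$L_e(j)=\exp\Big(T\psi(\tilde r_e)+\frac12\sum_{t=1}^T\xi_t'\boldsymbol\Delta_e\xi_t\Big),\qquad f_e(j)=\begin{cases}\tau&\text{if }\{i,j\}\in F,\\ \min\{L_e(j),\tau\}&\text{otherwise.}\end{cases}$$

Here $\boldsymbol\Delta_e$ is the $2\times2$ matrix in (8), which depends only on the type of $e$. Normalising $f_e$ on $\mathcal U_e$ gives a candidate posterior law for $j_e$. The chain rule and non-negativity of relative entropy (the variational bound of Barber and Agakov, 2003) yield

$$I(\mathcal G;\mathbf X\mid W^+)\ge\mathbb E\sum_{e\text{ large}}\Big[\log f_e(j_e)-\log\Big(\frac1{|\mathcal U_e|}\sum_{j\in\mathcal U_e}f_e(j)\Big)\Big]. \tag{10}$$

We bound each summand conditionally on the marks and $\mathcal G$, writing $\mathbb E_{\mathcal G}$ and $\mathbb P_{\mathcal G}$. The entries of $\boldsymbol\Delta_e$ and $\mathbf J^{-1}$ are bounded and $f_e\le\tau$, so every summand has conditional mean at least $-O(T)$. Let $\Omega$ be the event that all degrees are at most $\log n$ and $m_0\le n^\eta$. By Lemma B.1, $\mathbb E[m\mathbb 1_{\Omega^c}]\le n^{1-\eta+o(1)}$. At a total cost of $o(n)$ in (9), we may therefore restrict attention to large regular arcs on $\Omega$. All estimates below are uniform over such arcs.

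Consider the first term in (10). By (7) and (8), $\log L_e(j_e)$ has conditional mean $T\psi(\tilde r_e)+o(1)$. This is at most $\log\tau-\eta\log n$ for large $n$. It is a sum of $T$ independent terms with bounded moments, so its fourth central moment is $O(T^2)$. Hence

$$\mathbb P_{\mathcal G}\big(L_e(j_e)>\tau/3\big)=O(T^{-2}),\qquad\mathbb E_{\mathcal G}\big(\log L_e(j_e)-\log\tau\big)_+=O(T^{-1}).$$

If $e\in F$ and $L_e(j_e)\le\tau/3$, then $\log f_e(j_e)\ge\log L_e(j_e)+1$. Consequently

$$\mathbb E_{\mathcal G}\log f_e(j_e)\ge T\psi(\tilde r_e)+\mathbb P_{\mathcal G}(e\in F)-o(1). \tag{11}$$

For the second term, let $j$ be the head of a regular arc of the same class, at distance more than $R$ from $i$. By (6) and (7), $\xi_t$ has covariance $\mathbf C'=\operatorname{diag}(\mathbf C_e)+O(\alpha^R)$. By (8), the matrix $\mathbf I_2-\operatorname{diag}(\mathbf C_e)\boldsymbol\Delta_e$ has eigenvalues $1/(1\pm\tilde r_e)$. The Gaussian integral is thus finite, and

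$$\mathbb E_{\mathcal G}L_e(j)=\big[(1-\tilde r_e^2)\det(\mathbf I_2-\mathbf C'\boldsymbol\Delta_e)\big]^{-T/2}=\big(1+O(\alpha^R)\big)^T=1+o(1).$$

On $\Omega$, at most $n^\eta+(\log n)^{R+2}$ elements of $\mathcal U_e$ are not of this kind, and at most $(\log n)^2$ elements are adjacent to $i$ in $F$. Each of these contributes at most $\tau/|\mathcal U_e|\le n^{-2\eta}$ to the average in (10). The average therefore has conditional mean at most $1+o(1)$. By Jensen's inequality, its logarithm has conditional mean at most $o(1)$. Together with (11), this proves (9).

Finally, $\mathcal Q_M$ is a function of $W$, so $I(z;\mathbf Y\mid W,\theta)\le I(W^+;\mathbf X\mid W)\le\mathfrak D$. □

*Proof of Lemma 3.* Define the sign of an arc $e=(i,j)$ as $z_e=z_iz_j$. On $\mathcal T$, given the shape, the weights and the root label, the signs are i.i.d. with mean $\lambda$. We first show that the signs of the hidden arcs at $\mathcal B$ behave in the same way given $(z,\theta,W)$.

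Divide the arcs into *tail groups* according to type and tail mark, and into *head groups* according to type and head mark. For a tail group $g$, let $\zeta_i(g)$ be the sum of $z_e-\lambda$ over the arcs of $g$ with tail $i$. It depends on the $(R+1)$-neighbourhood of $i$ and has mean zero on $\mathcal T$. Also $\sum_g|\zeta_i(g)|\le2d_i$. Lemma B.1(c) and the Cauchy–Schwarz inequality give $\mathbb E\sum_g\zeta_1(g)\zeta_2(g)=O(n^{-1/8})$. Therefore

$$\mathbb E\sum_g\Big(\sum_{e\in g}(z_e-\lambda)\Big)^2=O(n^{15/8}),\qquad\mathbb E\sum_g\Big|\sum_{e\in g}(z_e-\lambda)\Big|\le n^{15/16+o(1)},$$

as there are $n^{o(1)}$ groups. The same holds for head groups.

Call a group *balanced* if it has at least $\log n$ arcs and its mean sign is within $1/\log n$ of $\lambda$. The expected number of arcs in unbalanced groups is $o(n)$. By Lemma B.1, with high probability the $(\ell+1)$-neighbourhood of $u$ in $\mathcal G$ is a tree and all its arcs lie in balanced groups. Its size is bounded in probability.

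Given $(z,\theta,W)$, the law of the list is invariant under permuting heads within a tail group of $M$, and within a head group of $M$. This follows from (3) and Lemma 1(b). Both operations preserve the size of every class, and hence the size and mean sign of every group. The second changes the sign of no arc.

Apply uniform permutations of the first kind and then of the second kind. The signs seen at the tails of $M$ in $\mathcal B$ become samples without replacement from their tail groups. Independently, the signs seen at the heads of $M$ in $\mathcal B$ become samples without replacement from their head groups. Given $(z,\theta,W)$, the joint law of these signs is thus within $o_P(1)$ in total variation of that of i.i.d. signs with mean $\lambda$.

Note that $\mathcal B$ is determined by $W$. For $V\subset\mathcal B$, let $z^V$ be $z$ with the labels in $V$ reversed. The labels are uniform a priori, so the posterior ratio $\mathbb P(z^V\mid W,\theta)/\mathbb P(z\mid W,\theta)$ is the conditional mean, given $(z,\theta,W)$, of the corresponding ratio of the probabilities (3). Since $n^{-1}\sum_j\theta_jz_j\to0$ in probability, the latter ratio equals

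$$(1+o_P(1))\prod_{e\in\partial V}\frac{1-\lambda z_e}{1+\lambda z_e},$$

uniformly over the lists compatible with $W$. Here $\partial V$ is the set of arcs with exactly one end in $V$. The product is bounded in terms of $\sum_{i\in\mathcal B}d_i$, which is determined by $W$.

With high probability no arc of $M$ has both ends in $\mathcal B$. If $z_e$ has mean $\lambda$, then $(1-\lambda z_e)/(1+\lambda z_e)$ has mean one. The factors from $M$ therefore average out, and

$$\frac{\mathbb P(z^V\mid W,\theta)}{\mathbb P(z\mid W,\theta)}=\prod_{e\in\partial V\setminus M}\frac{1-\lambda z_e}{1+\lambda z_e}+o_P(1)\qquad\text{for all }V\subset\mathcal B.$$

So the law of $z_{\mathcal B}$ given $(W,\theta,z_{\mathcal B^c})$ is within $o_P(1)$ of the law proportional to $\prod_{e\notin M}(1+\lambda z_e)$. On a tree, this is the conditional law given the labels at depth $\ell$ when the signs are i.i.d. with mean $\lambda$.

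As $\nu(\{r\})=0$, the labelled $\ell$-neighbourhood of $u$ in $\mathcal G\setminus M$ converges in law to that of $o$ in $\mathcal T(r,1)$. The mutual information in the statement thus converges to the expected information that the labels at depth $\ell$ of this component carry about $z_o$. Theorem B.1 bounds it by $\pi_\ell\log2$. □

*Proof of Lemma 4.* By (6), $\mathbf D^{1/2}\mathbf J^{-1}\mathbf D^{1/2}=\sum_t\alpha^t(\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2})^t$. This matrix has diagonal at least one, and its $t$-th term has norm at most $\alpha^t$. Two vertices at distance more than $R$ therefore have correlation $0\le\varrho=O(\alpha^R)$.

After standardisation, the joint density of their $T$ observations is at most $((1+\varrho)/(1-\varrho))^{T/2}=1+o(1)$ times that of independent $N(0,1+\varrho)$ variables. Under independence, the sample correlation has density at most $\sqrt T(1-x^2)^{(T-3)/2}$. As $t_n\to r_c\in(0,1)$, such a pair satisfies

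$$\mathbb P_{\mathcal G}(\hat r_{ij}>t_n)=O\big(\sqrt T(1-t_n^2)^{T/2}\big)\le n^{-1}\exp(-c'T^{3/4}) \tag{12}$$

for some $c'>0$ and all large $n$.

On a tree, the squared correlation of two vertices is the product of the two probabilities that the killed walk from one visits the other. Their correlation is thus the product of the strengths along the path between them. By the expansion above, the same holds up to $O(\alpha^R)$ for any two vertices within distance $R$ of a regular vertex.

Call $i$ *clean* if it is regular, no $j$ at distance more than $R$ has $\hat r_{ij}>t_n$, and all sample correlations among vertices within distance $R$ of $i$ have error at most $T^{-1/4}$. By (12), Bernstein's inequality and Lemma B.1, a vertex fails to be clean with probability at most $\exp(-c''\sqrt T)$ for some $c''>0$. Here we use $R=o(\sqrt T)$.

Let $i$ be clean and $\hat r_{ij}>t_n$. If $j$ is not adjacent to $i$, an interior vertex $u$ of the path between them satisfies $\min\{\hat r_{iu},\hat r_{uj}\}\ge\hat r_{ij}/\alpha-o(1)$. The pair is then discarded.

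Suppose that $j$ is adjacent to $i$. Any third vertex $u$ with $\hat r_{iu}>\hat r_{ij}$ is within distance $R$ of $i$. One of the paths from $u$ to $i$ and to $j$ strictly contains the edge $\{i,j\}$, so $\min\{\hat r_{iu},\hat r_{uj}\}\le\alpha\hat r_{ij}+o(1)$. The pair is then kept. This proves the claims about clean vertices.

A false edge is either a pair covered by (12), or joins a vertex that is not clean to one within distance $R$. By (12), Lemma B.1(a) and the Cauchy–Schwarz inequality, there are $o(n)$ of each kind in expectation. □

*Proof of Lemma 5.* We first show that a small fraction of the edges can be held out without destroying percolation. Take $r<r'<r''<r_*$, and a *fixed* $R$ so large that

$$\{e:r_e>r''\}\subset\{e:\tilde r_e>r'\}\subset\{e:r_e>r\}.$$

Give each non-root vertex of $\mathcal T$ the class of the arc from its parent. The sequence $(\tilde h^t)$ directed towards the parent is a function of the subtree of the vertex. The classes in the first $g$ generations are functions of the shape and marks of these generations and of the upward sequences from generation $g$. Given all these, the subtrees at generation $g$ are independent, each conditioned only on its root mark and upward sequence. The classes within such a subtree are determined by the subtree and the downward sequence that enters it. Hence the classes form a Galton–Watson process with finitely many types.

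Keep each edge with $\tilde r_e>r'$ with probability $p$. From the first generation on, the component of $o$ is again such a process. On the classes that can occur, its mean matrix is $p$ times a fixed matrix. It survives with positive probability at $p=\lambda^2$, because $r''<r_*$. By Lemma B.2 it also does so at $p=(1-\delta)^2\lambda^2$ for some $\delta\in(0,1)$.

A single infinite ray is almost surely broken by further thinning. With positive probability, the component of $o$ in $\mathcal T(r,(1-\delta)\lambda^2)$ therefore has two infinite rays from $o$, and so contains a doubly infinite path. By unimodularity (Appendix B), $o$ lies on such a path with positive probability. It follows that

$$\beta=\mathbb E\sum_{j\sim o}\mathbb 1\big\{r_{oj}>r,\ \ o\text{ and }j\text{ lie in infinite components of }\mathcal T(r,(1-\delta)\lambda^2)\setminus\{oj\}\big\}>0.$$

Set $\kappa=\delta\lambda\beta/8$.

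By Lemma 4 and $\nu(\{r\})=0$, the graphs $\widehat{\mathcal H}$ and $\mathcal G_r$ differ in $o_P(n)$ edges. Both have degrees at most $\bar d$. By Lemma B.1, $n^{-1}\sum_vx_v^4$ and $n^{-1}x'\mathbf A_1x$ converge in probability to the corresponding expectations on $\mathcal T$.

To compute these, condition on the shape of $\mathcal T$, the held-out edges and the seeds. Then $\mathbb Ez_uz_w=\lambda^{\operatorname{dist}(u,w)}$. So $x_v$ is the projection of $z_v$ onto the cone of non-negative combinations of the nearby seed labels, and

$$q_v:=\mathbb Ex_vz_v=\mathbb Ex_v^2\le1.$$

As all covariances are non-negative, the entries of $\boldsymbol\Gamma$ lie in $[0,1]$.

Any four vertices of a tree can be split into two pairs joined by edge-disjoint paths. The mean of the product of their labels is then the product of the two covariances. It is thus at most the sum over all three pairings. The coefficients of $x_v$ are non-negative, so $\mathbb Ex_v^4\le3q_v^2\le3$. This proves the first inequality.

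For the second we follow Evans *et al.* (2000). Let $\pi(v)$ be the probability that $v$ is connected to a seed within distance $\ell$ when each edge of $\mathcal H_0$ is kept with probability $\lambda^2$. We claim that $q_v\ge\pi(v)/2$. This is clear if $v$ is a seed or $\pi(v)=0$. Otherwise, apply Theorem B.2 to the tree rooted at $v$ whose leaves are the first seeds on the paths from $v$ within distance $\ell$. For the resulting measure $\mu$, the variable $y=\sum_u\mu(u)\lambda^{-|u|}z_u$ satisfies $\mathbb Eyz_v=1$ and $\mathbb Ey^2\le2/\pi(v)$. Comparing $x_v$ with the best multiple of $y$ proves the claim.

If the edge $\{o,j\}$ is held out, then $x_o$ and $x_j$ use seeds on opposite sides of it. Hence

$$\mathbb Ex_ox_j=\lambda q_oq_j\ge\lambda\,\pi(o)\pi(j)/4.$$

An infinite component almost surely contains a seed. Removing the conditioning and letting $\ell\to\infty$, the resulting lower bound on the limit of $n^{-1}x'\mathbf A_1x$ increases to at least $\delta\lambda\beta/4=2\kappa$. A large fixed $\ell$ therefore suffices. □

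*Proof of Lemma 6.* We compare $\widehat{\mathcal H}$ with a graph defined by types. Let $R$ be a fixed integer with $2\alpha^{R/2}<r/2$, to be chosen last. The graph $\widetilde{\mathcal H}=\{e:\tilde r_e>r\}$ has degrees at most $4\bar d$. Attach an independent coin with success probability $\delta$ to every arc, and use these coins in Step 2 for the edges of $\widehat{\mathcal H}\cap\mathcal G$. Let $M$ be the set of arcs of $\widetilde{\mathcal H}$ whose coins succeed, and $\tilde{\mathbf A}$ its adjacency matrix. Build $\tilde{\boldsymbol\Gamma}$ from $\widetilde{\mathcal H}\setminus M$ as in Step 3.

We first work in the multigraph model, conditionally on $W^+$, the coins and the seeds. This fixes $\tilde{\boldsymbol\Gamma}$. Let $\bar{\mathbf A}$ be the conditional mean of $\tilde{\mathbf A}$. By Lemma 1(c), a class with $n_0$ arcs in $M$ contributes $(\mathbf t\mathbf h'+\mathbf h\mathbf t')/n_0$ to $\bar{\mathbf A}$, where $\mathbf t$ and $\mathbf h$ count its tails and heads at each vertex. Both vectors have squared norm at most $4\bar dn_0$. So $\|\bar{\mathbf A}\|_F$ is at most $8\bar d$ times the number of classes, which is a constant. Row sums show that the spectral norm of $\tilde{\mathbf A}-\bar{\mathbf A}$ is at most $8\bar d$.

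For each set $U$ of at most $\varepsilon n$ vertices, consider the space $\operatorname{range}\tilde{\boldsymbol\Gamma}+\mathbb R^U$, where $\mathbb R^U$ denotes the vectors supported on $U$. With high probability there are at most $2\varepsilon n$ seeds, so these spaces have dimension at most $3\varepsilon n$. Fix $a>1$. In each space take a $\sqrt n/a$-net of the ball of radius $\sqrt n$, with at most $(3a)^{3\varepsilon n}$ points, and clip all coordinates to $[-a,a]$. This produces at most $\exp\{O(\varepsilon\log(3a/\varepsilon))n\}$ vectors in all.

For each such vector $y^\circ$, exchanging two heads changes $y^{\circ\prime}\tilde{\mathbf A}y^\circ$ by at most $8a^2$. As $|M|\le2\bar dn$, Lemma B.3 gives

$$\mathbb P\big(|y^{\circ\prime}(\tilde{\mathbf A}-\bar{\mathbf A})y^\circ|>n/a\big)\le2\exp\big(-n/(256\,\bar d\,a^6)\big).$$

If $\varepsilon$ is small in terms of $a$ and $\bar d$ alone, then with high probability none of these deviations occurs.

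Let $y$ belong to one of the spaces, with $\|y\|_4^4=n$. Then $\|y\|_2\le\sqrt n$, and clipping moves $y$ by at most $\sqrt n/a$. Clipping is a contraction, so $y$ is within $2\sqrt n/a$ of some $y^\circ$. Hence

$$|y'(\tilde{\mathbf A}-\bar{\mathbf A})y|\le(1+32\bar d)\,n/a. \tag{13}$$

This high-probability statement transfers to the simple graph.

We now choose $R$. The graphs $\widetilde{\mathcal H}$ and $\mathcal G_r$ differ only on edges with $|r_e-r|\le2\alpha^{R/2}$, while $\widehat{\mathcal H}$ and $\mathcal G_r$ differ in $o_P(n)$ edges. Let $U$ be the set of vertices within distance $\ell+1$, in $\widehat{\mathcal H}\cup\widetilde{\mathcal H}$, of an edge on which $\widehat{\mathcal H}$ and $\widetilde{\mathcal H}$ differ. The degrees are bounded and $\nu(\{r\})=0$. For $R$ large in terms of $\varepsilon$ and $\ell$, we thus have $|U|\le\varepsilon n$ with high probability.

The rows of $\boldsymbol\Gamma$ and $\tilde{\boldsymbol\Gamma}$ agree outside $U$. So (13) applies to every $y\in\operatorname{range}\boldsymbol\Gamma$ with $\|y\|_4^4=n$. Moreover,

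$$|y'(\mathbf A_1-\tilde{\mathbf A})y|\le5\bar d\sum_{v\in U}y_v^2\le5\bar d\sqrt\varepsilon\,n.$$

Choosing $a$ large and then $\varepsilon$ small, in terms of $\eta$ and $\bar d$ only, proves (5) by homogeneity. □

*Proof of Theorem 1.* (i) It suffices to treat the multigraph model. Since $c<c_*$, we may choose $r\in(r_*,r_c)$ with $\nu(\{r\})=0$. By exchangeability and the chain rule, for $1\le t<n$,

$$I(z_2;\mathbf Y,z_1)\le I(z_{t+1};W,\theta,z_1,\dots,z_t)+I(z_{t+1};\mathbf Y\mid W,\theta,z_1,\dots,z_t).$$

Fix $\ell$ and $\varepsilon\in(0,1)$, and average over $1\le t\le\varepsilon n$. The second terms sum to at most $I(z;\mathbf Y\mid W,\theta)$, so their average tends to zero by Theorem 2.

For the first term, let $\mathcal B$ be the set in Lemma 3 for $u=t+1$. By exchangeability and Lemma B.1(a), it meets $\{1,\dots,t\}$ with probability at most $\varepsilon C^\ell+o(1)$. This event is determined by $W$, and on its complement $z_1,\dots,z_t$ are among $z_{\mathcal B^c}$. Lemma 3 gives

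$$\limsup_nI(z_2;\mathbf Y,z_1)\le(\pi_\ell+\varepsilon C^\ell)\log2.$$

Let $\varepsilon\to0$ and then $\ell\to\infty$. Since $r>r_*$, we have $\pi_\ell\to0$, and so $I(z_2;\mathbf Y,z_1)\to0$. By Pinsker's inequality and exchangeability,

$$|\mathbb E\,\hat z_i\hat z_jz_iz_j|\le\sqrt{2I(z_2;\mathbf Y,z_1)}\qquad\text{for all }i\ne j.$$

Summing over $i$ and $j$ gives $\mathbb E(\hat z'z)^2=o(n^2)$.

(ii) Since $c>c_*$, we may choose $r\in(r_c,r_*)$ with $\nu(\{r\})=0$. Take $\delta$ and $\kappa$ from Lemma 5, then $\varepsilon$ from Lemma 6 with $\eta=\kappa/8$, and then $\ell$ from Lemma 5. With high probability the conclusions of both lemmas hold. We condition on this event and on everything except the draws in Step 5.

By Lemma 5, $xx'$ is feasible in Step 4. The vector $g$ lies in the range of $\boldsymbol\Gamma$, and $\mathbb E\|g\|_4^4=3\sum_v[\widehat{\boldsymbol\Xi}]_{vv}^2\le12n$. Taking expectations in (5) gives

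$$\big|\operatorname{tr}\big((\mathbf A_1-\bar{\mathbf A})\widehat{\boldsymbol\Xi}\big)\big|\le\sqrt{12}\,\eta n\le\kappa n/2.$$

Hence $\operatorname{tr}(\bar{\mathbf A}\widehat{\boldsymbol\Xi})\ge\kappa n/2$, and so $\|\widehat{\boldsymbol\Xi}\|_F\ge\kappa n/(2C)$. As $\widehat{\boldsymbol\Xi}$ has minimum norm in a convex set that contains $xx'$,

$$x'\widehat{\boldsymbol\Xi}x\ge\|\widehat{\boldsymbol\Xi}\|_F^2\ge\Big(\frac{\kappa n}{2C}\Big)^2.$$

Put $y=\boldsymbol\Gamma'g$. Then $z'y=x'g$ is a centred Gaussian variable with variance $x'\widehat{\boldsymbol\Xi}x$, so $\mathbb E|z'y|\ge\kappa n/(4C)$. Each row and column of $\boldsymbol\Gamma$ has a bounded number of non-zero entries, all in $[0,1]$, and $\operatorname{tr}\widehat{\boldsymbol\Xi}\le2n$. Hence $\mathbb E\|y\|_2^2\le C'n$ for a constant $C'$.

Given $y$, the mean of $b\hat z_i$ is $y_i$ clipped to $[-b,b]$, which differs from $y_i$ by at most $y_i^2/b$. Therefore

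$$\mathbb E|\hat z'z|\ge\frac nb\Big(\frac\kappa{4C}-\frac{C'}b\Big).$$

Taking $b=8CC'/\kappa$ completes the proof. □

*Proof of Proposition 1.* In the symmetric model the non-root vertices of $\mathcal T$ have i.i.d. offspring numbers. Their law is that of a mixed Poisson variable $Z$ with mean $d\,\mathbb E\theta_1^2$. Keep the vertices of degree at most $D$, and keep each edge between them with probability $\lambda^2$. After the first generation this is a Galton–Watson process with mean

$$\mu_D=\lambda^2\,\mathbb E[Z\mathbb 1\{Z+1\le D\}]<\lambda^2d\,\mathbb E\theta_1^2.$$

By (2), $\mu_D>1$ implies $r_*\ge\alpha/D$, and $\mu_D<1$ implies $r_*^2\le(1+\phi)/D$. Letting $D\to\infty$ proves the first claim.

Let all weights equal one. For each fixed $D$, we have $\mu_D<1$ when $d$ is close enough to $\lambda^{-2}$. Thus $r_*\to0$ as $d\downarrow\lambda^{-2}$.

For large $d$ we have $\mu_{2d}>1$, so $r_*\ge\alpha/(2d)$. Conversely, by (2), an edge of strength above $2(1+\phi)/d$ has an endpoint of degree below $d/2$. On a path of $t$ such edges from $o$, at least $t/2-1$ interior vertices have degree below $d/2$. Since $\mathbb P(Z<d/2)\le\exp(-d/8)$, the expected number of these paths is at most $(2d)^t\exp\{-(t/2-1)d/8\}$. For large $d$ this tends to zero as $t\to\infty$, so $r_*\le2(1+\phi)/d$. The last claim follows because $\psi(r)\sim r^2/2$ as $r\to0$. □

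*Proof of Theorem 3.* Part (i) follows from Lemma 4, as $t_n\to r_c$ and $\mathcal G_r$ has bounded degrees.

For (ii), at most $O(n/\log n)$ vertices have degree above $\log n$ in $F$. By the Cauchy–Schwarz inequality, they meet $o(n)$ edges of $\mathcal G$ in expectation. Delete their pairs from $F$, and apply Theorem 2 at a level in $(r,r_c)$. By Lemma 1(a), the set $M$ contains $\mathcal G\setminus\mathcal G_r$ for large $n$. □

*Proof of Theorem 4.* We begin with the lower bound. Fix $r<r_c$ with $\nu(\{r\})=0$, and apply Theorem 2 with $T+1$ observations. Let $P^\circ$ and $P$ be the laws of $(W^+,\boldsymbol X_1,\dots,\boldsymbol X_{T+1})$ in the multigraph and simple models. Let $Q$ draw $W^+$ from $P^\circ$ and then the observations from $\mathcal Q_M^{\otimes(T+1)}$. Theorem 2 states that $\mathrm{KL}(P^\circ\|Q)=o(n)$.

The density bound gives $P^\circ=\gamma P+(1-\gamma)P'$ for a constant $\gamma>0$ and some law $P'$. The mixture index has entropy at most $\log2$, so

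$$\gamma\,\mathrm{KL}(P\|Q)\le\mathrm{KL}(P^\circ\|Q)+\log2=o(n).$$

Let $\bar{\mathcal P}$ be the law under $P$ of $\boldsymbol X_{T+1}$ given $W^+$ and the first $T$ observations. The chain rule gives $\mathbb E\,\mathrm{KL}(\bar{\mathcal P}\|\mathcal Q_M)=o(n)$. Since $\bar{\mathcal P}$ is the posterior mean of $\mathcal P_{\mathcal G}$, every law $\widehat{\mathcal P}$ computed from $W^+$ and the first $T$ observations satisfies

$$\mathbb E\,\mathrm{KL}(\mathcal P_{\mathcal G}\|\widehat{\mathcal P})\ge\mathbb E\,\mathrm{KL}(\mathcal P_{\mathcal G}\|\bar{\mathcal P})=\mathbb E\,\mathrm{KL}(\mathcal P_{\mathcal G}\|\mathcal Q_M)-\mathbb E\,\mathrm{KL}(\bar{\mathcal P}\|\mathcal Q_M).$$

By (4) and Lemma B.1, the right side is $n\frac d2\int_{(0,r]}\psi\,\mathrm d\nu+o(n)$. The loss is unchanged by the rescaling from $\mathbf Y$ to $\mathbf X$, and $W^+$ contains the marks. Letting $r\uparrow r_c$ gives the lower bound.

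For the upper bound, take $M=\mathcal G\setminus\mathcal G_{r_c}$ and

$$\mathbf K_M=\sigma^{-2}(1+\phi)\,\mathbf D^{-1/2}\mathbf Q_M\mathbf D^{-1/2}.$$

By Lemma 2, its eigenvalues lie in $[1/\sigma^2,(1+2\phi)/\sigma^2]$. Note that $\mathbf Q_M=\mathbf Q_{\mathcal G}-\sum_{e\notin M}\boldsymbol\Delta_e$, where $\mathbf Q_{\mathcal G}$, with every arc cut, is diagonal. By the proof of (7), its $i$-th entry is $(1+o(1))/[\mathbf J^{-1}]_{ii}$ at a regular vertex $i$. By (8), $-\boldsymbol\Delta_e=\mathbf C_e^{-1}-\operatorname{diag}(\mathbf C_e)^{-1}$.

Thus the formula in Step 2 of Algorithm 3, applied to $\boldsymbol\Sigma$ and the bounded-degree graph $\mathcal G_{r_c}$, reproduces all but $o_P(n)$ rows of $\mathbf K_M$ up to $o(1)$. The same holds for the formula applied to $\mathbf S$ and $\widehat{\mathcal G}$, by Lemma 4, the assumption $\nu(\{r_c\})=0$ and the consistency of sample variances.

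These rows have norm below $\omega$ for large $n$. After the deletion in Step 3, the remaining $o_P(n)$ rows and columns have norm at most $\omega$. The squared Frobenius distance to $\mathbf K_M$ is then $o_P(n)$. Clipping the eigenvalues is the Frobenius projection onto a convex set that contains $\mathbf K_M$, so $\|\widehat{\mathbf K}-\mathbf K_M\|_F=o_P(\sqrt n)$.

On this convex set the loss is $O(n)$, and it is $O(\sqrt n)$-Lipschitz in the Frobenius norm. The risk therefore equals $\mathbb E\,\mathrm{KL}(\mathcal P_{\mathcal G}\|\mathcal Q_M)+o(n)$, and (4) gives the result. □

## B Technical Tools

We collect the standard results used above. The $t$-neighbourhood of a vertex is the subgraph induced by the vertices within distance $t$.

**Lemma B.1.** *In the multigraph model there is a constant $C$ such that the following hold for $1\le t\le4(\log\log n)^2$.*

*(a) The number of vertices and arcs in the $t$-neighbourhood of a given vertex has second moment at most $C^t$. This neighbourhood fails to be a tree with probability at most $C^t/n$.*

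*(b) The degrees have bounded moments of every order. With probability $1-O(n^{-2})$, all degrees are at most $\log n$ and $m\le dn$.*

*(c) The marked $t$-neighbourhoods of two given vertices can be coupled with those of the roots of two independent, randomly oriented copies of $\mathcal T$, with failure probability $O(n^{-1/4})$.*

*Proof.* This is the usual exploration argument; see Mossel *et al.* (2015). The number of arcs between two vertices is Poisson with mean $O(1/n)$. Domination by a Poisson branching process and Chernoff's bound give (a) and (b). For (c), the frequencies of the marks are within $n^{-1/3}$ of their probabilities except on an event of probability $O(n^{-2})$. A step of breadth-first search after $v$ vertices have been found can then be coupled with a step of $\mathcal T$ with error $O(n^{-1/3}+v/n)$. By (a), the total error is at most $n^{-1/3+o(1)}$. □

We use three consequences.

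- For fixed $t$, a random set of vertices of expected size $o(n)$ has a $t$-neighbourhood of expected size $o(n)$. This follows from (a) and the Cauchy–Schwarz inequality.
- Averages over the vertices of bounded functions of their $t$-neighbourhoods converge in probability to the means on $\mathcal T$, also when independent coins are attached to edges and vertices. By Lemma 1(a), this extends to neighbourhoods in $\mathcal G_r$ when $\nu(\{r\})=0$, and the empirical law of the edge strengths converges to $\nu$.
- As a local limit of finite graphs, $\mathcal T$ is unimodular, also with such coins attached. If a property that does not refer to the root holds at some vertex with positive probability, then it holds at the root with positive probability (Aldous and Lyons, 2007, Lemma 2.3).

In the next two results a finite rooted tree is given. The symbol $\pi$ denotes the probability that the root is connected to a set $S$ when each edge is kept independently with probability $\lambda^2$.

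**Theorem B.1 (Theorem 1 of Polyanskiy and Wu (2018), for trees).** *Let the root label $z_o$ be uniform on $\{\pm1\}$, and let the edge signs be i.i.d. with mean $\lambda$, independently of $z_o$. Then $I(z_o;z_S)\le\pi\log2$.*

*Proof.* See Polyanskiy and Wu (2018), where Section 2.1 gives the translation to trees. See also Abbe and Boix-Adserà (2020). □

**Theorem B.2 (Lyons (1992)).** *Let $S$ be the set of leaves, $|u|$ the depth of $u$, and $u\wedge w$ the last common ancestor of $u$ and $w$. There is a probability measure $\mu$ on $S$ with*

$$\sum_{u,w\in S}\mu(u)\mu(w)\lambda^{-2|u\wedge w|}\le\frac2\pi.$$

*Proof.* See Theorem 4.1 of Benjamini, Pemantle, and Peres (1995). □

**Lemma B.2.** *Consider a Galton–Watson process with finitely many types and finite means, in which every type has positive probability of having no children. It survives with positive probability from some initial type if and only if its mean matrix has spectral radius greater than one.*

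*Proof.* See Harris (1963), Chapter II. □

**Lemma B.3.** *Let $f$ be a function of independent uniform permutations of total length $m$ that changes by at most $\gamma$ under one transposition. Then $\mathbb P(|f-\mathbb Ef|>t)\le2\exp(-t^2/(2m\gamma^2))$.*

*Proof.* Revealing the entries one at a time gives a martingale with increments bounded by $\gamma$, and Azuma's inequality applies. See McDiarmid (1989). □
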